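# On the longest absorption time of stochastic imitation dynamics in undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under stochastic imitation, a fully mixed population of $n$ players can remain near an evolutionarily stable strategy (ESS) for an exponentially long time before one action takes over. We ask how much a network can prolong this time. Suppose that the copying probabilities differ by a factor of at most $1+s$, with $s\le1$. On connected regular graphs, the logarithm of the expected absorption time is $O(ns+\ln n)$. We prove that it is $O(n\sqrt s\,\ln(2/s)+\ln n)$ on every connected, undirected, unweighted graph, for every game and any number of actions.

The square root cannot be improved. Consider a potential game with a non-pure ESS, and a rule whose bias is at least proportional to $s$ times the reward difference. For small $s$ and large $ns$, we construct graphs on which the process, started near the ESS, stays there for a time $\exp(cn\sqrt s)$. If the maximum degree $d$ is restricted to lie between a constant and $s^{-1/2}$, the best exponent is $\Theta(nsd)$, up to an additive $O(\ln n)$.

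## I. Introduction

In imitation dynamics, players contact their neighbors and copy their actions with probabilities that depend on the rewards. A lost action never returns, so a finite population is eventually absorbed in a pure configuration. A mixed equilibrium is therefore only metastable, and its relevance depends on how long it lasts.

Zino, Como, and Fagnani [1] studied this process for potential games on the complete graph. Their main theorem gives a lower bound $e^{Cn}$ on the absorption time when no pure configuration is an ESS. Their simulations on lattices and Erdős–Rényi graphs behave much like the complete graph, and they leave the analysis of other networks open. We ask how far a network can improve their bound. The answer depends on the strength of selection, that is, on the largest ratio $1+s$ between two copying probabilities.

The later work [2] proves convergence on community networks for the deterministic dynamics, where there is no absorption. Diffusion approximations predict that heterogeneous degrees reduce the effective population size [3] and shorten the life of mixed equilibria [4]. For the closely related death–Birth Moran process, Allen et al. [5] found weighted graphs that amplify weak selection by a factor approaching $3/2$, reported in [6] as the best known. Limits on the fixation probability of an advantageous mutant in that process are proved in [7]. Without selection, absorption takes time $O(n^3)$ on undirected graphs [8], [9], but can be superexponential on directed ones [10]. These works do not determine how the largest absorption exponent depends on $s$.

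We determine this dependence up to one logarithm. On regular graphs the exponent is at most of order $ns$. On arbitrary connected, undirected, unweighted graphs it is at most of order $n\sqrt s\ln(1/s)$ for small $s$. Both bounds hold up to an additive $O(\ln n)$. Conversely, the order $n\sqrt s$ is attained near every non-pure ESS of a potential game, provided that $s$ is small, $ns$ is large, and the rule responds to reward differences as in (3) below. The network can thus multiply the exponent by an unbounded factor. For example, when $s=(\ln n)/n$, absorption takes polynomial time on every connected regular graph, whereas the best network delays it until time $\exp(n^{1/2+o(1)})$.

Sections II and III describe the games and the dynamics. Section IV gives the bound for arbitrary networks, Section V gives the construction, and Section VI concludes. The lemmas are proved in the Appendix.

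## II. Potential population games

Let $\mathcal A$ be a finite set of actions, $\mathcal X$ the simplex of probability vectors on $\mathcal A$, and $\delta^{(i)}$ its vertices. The players form a set $\mathcal V$ of size $n\ge2$. A *configuration* $y$ assigns an action $y_v$ to each player, and its *type* $x\in\mathcal X$ is the vector of action frequencies. Rewards are given by a Lipschitz map $r:\mathcal X\to\mathbb R^{\mathcal A}$. The game has a *potential* $\Phi$ if
$$\Phi(x')-\Phi(x)=\int_0^1(x'-x)^\top r\big(x+t(x'-x)\big)\,dt\qquad\text{for all }x,x'\in\mathcal X .$$

A type $\bar x$ is an *ESS* if $(\bar x-x)^\top r(x)>0$ for all $x\ne\bar x$ close to $\bar x$. Write $\operatorname{Var}_z(r(x))$ for the variance of $r_i(x)$ when $i$ is drawn from $z\in\mathcal X$. If $\bar x$ is an ESS of a potential game and $\gamma>0$ is small enough, then
$$\Phi(x)<\Phi(\bar x)\quad\text{and}\quad \operatorname{Var}_x(r(x))>0\qquad\text{whenever }0<\|x-\bar x\|\le2\gamma. \tag{1}$$
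The first inequality follows by integrating along the segment from $x$ to $\bar x$. For the second, the support of $x$ contains that of $\bar x$, so zero variance would give $(\bar x-x)^\top r(x)=0$.

## III. Stochastic imitation dynamics on networks

Throughout, the players are the nodes of a connected, undirected, unweighted graph without self-loops. Degrees are denoted by $d_v$, their average by $\bar d$, and their minimum by $d_{\min}$. For $A\subseteq\mathcal V$, let $\operatorname{vol}A=\sum_{v\in A}d_v$, and let $P(u,A)$ be the fraction of neighbors of $u$ that lie in $A$. The Laplacian is $(Lf)(u)=\sum_{v\sim u}(f(u)-f(v))$.

As in [1], each player is activated by a Poisson clock and contacts a uniformly chosen neighbor. An $i$-player who contacts a $j$-player switches to $j$ with a probability that is a positive continuous function of the type. We choose the time unit so that the smallest copying rate is one. Then an $i$-player $u$ switches to $j$ at rate $P(u,\mathcal V_j)f_{ij}(x)$, where $\mathcal V_j$ is the set of $j$-players and
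$$1\le f_{ij}(x)\le1+s. \tag{2}$$
Every rule in [1] satisfies (2) for some $s>0$. We denote by $X(t)$ the type at time $t$, and by $\tau$ the first time at which it is pure.

The upper bounds use only (2). The construction also needs a quantitative form of the sign condition of [1]: for some $\kappa>0$ and all $i,j,x$,
$$\big(f_{ij}(x)-f_{ji}(x)\big)\big(r_j(x)-r_i(x)\big)\ge\kappa s\,\big(r_j(x)-r_i(x)\big)^2. \tag{3}$$

**Example 1.** The rule simulated in [1] has copying probability $\frac12+\frac1\pi\arctan(K(r_j-r_i))$. Let $r^*=\max_{i,j,x}|r_i(x)-r_j(x)|$. If $0<Kr^*\le1$, then (2) and (3) hold with $s=4Kr^*$ and $\kappa=1/(4r^*)$. Thus $s$ is proportional to the sensitivity $K$, while $\kappa$ does not depend on it.

We use the standard graphical construction [11]. For each ordered pair of neighbors $(u,v)$, draw *copy arrows* from $u$ to $v$ at rate $1/d_u$ and *extra arrows* at rate $s/d_u$. Player $u$ always imitates along a copy arrow, and imitates along an extra arrow with probability $(f_{ij}(x)-1)/s$.

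The same arrows define a process with states $0$ and $1$. Along a copy arrow, $u$ takes the state of $v$. Along an extra arrow, it does so only if that state is $0$. Let $S_t$ be the set of nodes in state $1$. This process is monotone in its initial condition, and
$$S_0\subseteq\mathcal V_i(0)\quad\Longrightarrow\quad S_t\subseteq\mathcal V_i(t)\ \text{ for all }t. \tag{4}$$

The copy arrows alone generate the *neutral* voter model. Followed backward in time, they give coalescing random walks with jump rate one. We denote by $\xi_t$ the set occupied by these walks after time $t$, when one walk starts from every node.

## IV. Long-run analysis on arbitrary networks

Fix $s_0>0$ and assume $s\le s_0$. In this section and in Appendices A and B, $C$ denotes constants that depend only on $s_0$.

The upper bound rests on two lemmas. The first controls the number of ancestral lines in the neutral model.

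**Lemma 1.** *Let $D$ be an integer with $3\le D\le n$, and let $T=D^3\ln D$. Then $\mathbb E|\xi_T|\le Cn/D$.*

Up to a logarithm, the density of lines therefore decays at least as fast as $T^{-1/3}$ on every graph. The same exponent is known for the average return probability of a single walk [12].

The second lemma bounds the cost of letting one action take over against selection.

**Lemma 2.** *There is an absolute constant $T_0$ such that, for every $T\ge T_0$ and every node $o$, the process with $S_0=\{o\}$ satisfies*
$$\mathbb P[S_{45Tn}=\mathcal V]\ge\exp\Big\{-C\Big(s^2Tn+\frac nT+\mathbb E|\xi_T|\,\ln T\Big)\Big\}.$$

The proof moves a front across the graph. Near the front, selection is removed by a change of measure, at a cost of $s^2$ per node and unit of time. The ancestral lines then coalesce, and each surviving line is steered to a converted node at a cost of order $\ln T$. The main difficulty is to define the front so that each node stays near it for time $O(T)$ only, whatever the size of the graph.

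**Theorem 1.** *Assume (2) with $0<s\le s_0$. For every connected, undirected, unweighted graph, every game, and every initial configuration:*

*i)* $\ \ln\mathbb E\tau\le 2sn\,\bar d/d_{\min}+C\ln n$;

*ii)* $\ \ln\mathbb E\tau\le Cn\sqrt s\,\ln(2+1/s)+C\ln n$.

*Proof.* Increasing $s$ preserves (2). Replacing $s$ by $\max\{s,n^{-2}\}$ changes both bounds by $O(\ln n)$, so we assume $s\ge n^{-2}$.

i) Let $\phi=2s/d_{\min}$ and $h(A)=\prod_{v\in A}(1+\phi d_v)$. An edge $uv$ with $u\in\mathcal V_i$ and $v\notin\mathcal V_i$ contributes to the drift of $h(\mathcal V_i)$ at least
$$h(\mathcal V_i)\Big(\phi-\frac{(1+s)\phi}{1+\phi d_u}\Big)\ge\frac{\phi s}{1+2s}.$$
Before absorption, such an edge exists for some $i$. Moreover, $0\le\sum_i(h(\mathcal V_i)-1)\le h(\mathcal V)\le e^{\phi n\bar d}$. Optional stopping gives $\mathbb E\tau\le\frac{1+2s}{\phi s}e^{\phi n\bar d}$, and the prefactor is at most $Cn^5$.

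ii) Choose an absolute integer $D_0\ge3$ with $D_0^3\ge T_0$. Put $D=\max\{D_0,\lceil s^{-1/2}\rceil\}$ and $T=D^3\ln D$. We have $\mathbb E|\xi_T|\le Cn/D$. This is trivial if $D=D_0$, and otherwise it is Lemma 1.

By (4) and Lemma 2, from any configuration the process is absorbed within time $45Tn$ with probability at least
$$p=\exp\{-Cn(s^2D^3+D^{-1})\ln D\}\ge\exp\{-Cn\sqrt s\,\ln(2+1/s)\}.$$
The Markov property gives $\mathbb E\tau\le45Tn/p$, and $T$ is at most polynomial in $n$. ∎

Part i) is elementary. It shows that regular graphs have exponent $O(ns)$, but leaves room for a gain proportional to the ratio of the degrees. Part ii) shows that this gain saturates near $s^{-1/2}$.

## V. Networks attaining the square root

Fix an even integer $k\ge20$. Let $d$ be large compared with $k$, let $n\ge d^2$, and let $\ell$ be the power of two in $(d/(2k),d/k]$. A *module* has three parts:

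- a clique on $d$ nodes, one of which is the *gate*, the others being *inner* nodes;
- a complete binary tree with $\ell$ leaves;
- a path of $\ell$ edges from the gate to the root of the tree.

Take $W=\lfloor n/(d+3\ell-2)\rfloor$ disjoint modules. Their leaves, together with the fewer than $2d$ remaining nodes, form the *core*. On the core, place a $k$-regular graph whose Laplacian has spectral gap at least $k/2$.

Such a graph exists for every large enough size. Indeed, the second adjacency eigenvalue of a random $k$-regular graph is at most $2\sqrt{k-1}+1\le k/2$ with probability tending to one [13]. The resulting graph $\mathcal G(n,d,k)$ is connected and has maximum degree $d$.

The idea of attaching cliques weakly to a light central part comes from the weighted fans of [5]. The following heuristic, for fixed $k$, explains why the gain here is unbounded. A clique changes its action about once in $d^3$ time units, and there are about $n/d$ cliques. The neutral variance of the type per unit of time is therefore $d^2$ times smaller than on the complete graph. Selection acts in the core, which has a share of order $1/d$ of the volume, so the drift is only $d$ times smaller. The cliques renew the core in time of order $d^2$, which keeps it mixed as long as $sd^2\le1$.

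The next lemma makes this precise. We denote by $\mathcal L$ the generator of the imitation dynamics and by $z$ the distribution of actions among the leaves.

**Lemma 3.** *Consider a potential game and assume (2) and (3). There is a constant $C$, depending only on the game, with the following property. For every large enough even $k$ there is $d_0$ such that, if $d_0\le d\le s^{-1/2}$ and $sn\ge d_0$, some function $\Psi$ of the configuration on $\mathcal G(n,d,k)$ satisfies, with $\phi=s/k^2$,*
$$\Big|\frac{\Psi}{\phi\operatorname{vol}\mathcal V}-\Phi(x)\Big|\le\frac Ck, \tag{5}$$
$$e^{\Psi}\mathcal Le^{-\Psi}\le-s\phi n\Big(\frac\kappa{16}\operatorname{Var}_z(r(x))+2\|x-z\|^2-\frac Ck\Big). \tag{6}$$

**Theorem 2.** *Let $\bar x$ be an ESS of a potential game, let $\kappa>0$, and let $\gamma>0$ be small enough. There are constants $\gamma',c>0$ and an integer $d_0$ such that the following holds whenever $sn\ge d_0$ and $d$ is an integer with $d_0\le d\le s^{-1/2}$.*

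*There is a connected graph with $n$ nodes and maximum degree $d$ on which, for every rule satisfying (2) and (3) and every initial configuration with $\|X(0)-\bar x\|\le\gamma'$,*
$$\mathbb P\big[\exists\,t'\le t:\ \|X(t')-\bar x\|>\gamma\big]\le2nt\,e^{-csdn}\qquad\text{for all }t\ge0 .$$

*Proof.* By (1),
$$4\eta:=\Phi(\bar x)-\max\{\Phi(x):\gamma\le\|x-\bar x\|\le2\gamma\}>0.$$
Choose $\gamma'<\gamma/2$ such that $\Phi\ge\Phi(\bar x)-\eta$ within distance $2\gamma'$ of $\bar x$.

Consider the compact set of pairs $(x,z)$ with $\gamma'\le\|x-\bar x\|\le\gamma$ and $z\in\mathcal X$. On this set, the continuous function $\frac\kappa{16}\operatorname{Var}_z(r(x))+2\|x-z\|^2$ has no zero, again by (1). Fix $k$ so large that $C/k$ is below both its minimum and $\eta/2$, and use the graph $\mathcal G(n,d,k)$. By (6), $e^{-\Psi}$ is a supermartingale while the type is in the shell $\gamma'<\|x-\bar x\|\le\gamma$.

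The type has jumps of size $\sqrt2/n$, which is below $\gamma'$ for large $d_0$. Suppose that it enters the shell from the inside and next leaves it to the outside. Then $\Phi$ has decreased by at least $3\eta$. By (5), $\Psi$ has decreased by at least $2\eta\phi\operatorname{vol}\mathcal V\ge\eta sdn/k^2$, since $\operatorname{vol}\mathcal V\ge dn/2$.

By optional stopping, each entry leads to such a crossing with conditional probability at most $e^{-\eta sdn/k^2}$. The expected number of entries by time $t$ is at most the expected number of jumps, which is at most $2nt$. ∎

We can now combine the two theorems. Let $\mathcal T(n,d)$ be the largest value of $\mathbb E\tau$ over all initial configurations and all connected graphs with $n$ nodes and maximum degree at most $d$.

**Corollary 1.** *Fix $\kappa>0$ and a potential game with a non-pure ESS. There are $c,C,d_0>0$ such that, for every rule satisfying (2) and (3) with $d_0/n\le s\le d_0^{-2}$, and every integer $d\ge d_0$,*
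$$cn\min\{sd,\sqrt s\}-C\ln n\ \le\ \ln\mathcal T(n,d)\ \le\ Cn\min\{sd,\sqrt s\ln(1/s)\}+C\ln n .$$

*Proof.* The upper bound is Theorem 1. For the lower bound, choose $\gamma$ so that no pure type lies within distance $\gamma$ of the ESS. Apply Theorem 2 with degree $d'=\min\{d,\lfloor s^{-1/2}\rfloor\}$ and $t=e^{csd'n}/(4n)$. This gives $\mathbb P[\tau>t]\ge1/2$. ∎

For instance, let $s=n^{-\alpha}$ with $0<\alpha<1$. The expected absorption time is at most $\exp(O(n^{1-\alpha}))$ on the complete graph and on tori. Under the assumptions of the corollary, its maximum over all graphs is $\exp(n^{1-\alpha/2+o(1)})$.

## VI. Conclusion

Under weak selection, an undirected network can raise the absorption exponent from order $ns$ to order $n\sqrt s$. No undirected, unweighted network can improve on this by more than a logarithmic factor. The similarity with the complete graph observed in the simulations of [1] therefore does not extend to the lifetime of an ESS on general graphs.

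We have not decided whether the factor $\ln(1/s)$ is needed when degrees exceed $s^{-1/2}$, and our bounds do not match when $ns$ is small. Theorem 2 concerns permanence near an ESS and makes no claim about convergence from distant initial conditions.

## Appendix

Notation introduced in each proof is local to it.

### A. Proof of Lemma 1

Since $|\xi_t|$ is nonincreasing, it suffices to prove $\int_0^T\mathbb E|\xi_t|\,dt\le CTn/D$. Call a node *heavy* if its degree exceeds $D$, and *light* otherwise.

**Heavy nodes.** Suppose that $k=k_t$ walkers occupy heavy nodes at time $t$. Realize the next unit of time with independent walks, deleting one walker at each meeting.

The walk from $w$ makes exactly one jump, to a given neighbor $v$, with probability $a_{wv}=1/(ed_w)$. Set $a_{wv}=0$ for non-neighbors, and let $\nu_v=\sum_wa_{wv}$, where $w$ ranges over the $k$ occupied heavy nodes. If $N_v$ of these walks make a single jump to $v$, at least $(N_v-1)^+$ of them are deleted. Moreover,
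$$\mathbb E(N_v-1)^+=\nu_v-1+\prod_w(1-a_{wv})\ge\nu_v-1+e^{-\nu_v}-\sum_wa_{wv}^2 .$$
We have $\sum_v\nu_v=k/e$ and $\sum_{v,w}a_{wv}^2\le k/D$. The function $\nu-1+e^{-\nu}$ is convex, and is at least $\nu^2/3$ on $[0,1]$. By Jensen's inequality, the expected number of deletions is at least
$$\frac{k^2}{23n}-\frac kD\ge\frac kD-\frac{23n}{D^2}.$$
Since $\int_0^T(\mathbb E|\xi_t|-\mathbb E|\xi_{t+1}|)\,dt\le n$, it follows that
$$\int_0^T\mathbb Ek_t\,dt\le Dn+23Tn/D\le24Tn/D.$$

**Light nodes.** In the neutral model, let $F_w(t)$ be the set of nodes that descend at time $t$ from node $w$ at time $0$. These families are disjoint, and $\mathbb P[w\in\xi_t]=\mathbb P[F_w(t)\ne\emptyset]$. At most $4n/D$ families have more than $D/4$ members. It therefore suffices to prove, for light $w$,
$$\int_0^T\mathbb P\big[0<|F_w(t)|\le D/4\big]\,dt\le CT/D. \tag{7}$$

Let $g=(L+D^{-2}I)^{-1}$. This matrix is positive definite, with nonnegative entries and row sums $D^2$. We claim that its entries are at most $2D$.

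Given a node $v$ and a function $f$, take a connected set of $D$ nodes containing $v$. It contains a node $u$ with $f(u)^2\le f^\top f/D$, and $(f(v)-f(u))^2\le Df^\top Lf$. Hence
$$f(v)^2\le2D\,f^\top(L+D^{-2}I)f .$$
Taking for $f$ the $v$-th column of $g$ gives $g_{vv}\le2D$, and the claim follows by positive definiteness.

Define the inner product
$$\langle\mu,\mu'\rangle_*=D^{-1}\mu^\top g\mu'+(\mathbf 1^\top\mu)(\mathbf 1^\top\mu').$$
For a nonempty family $F$, put $\mu_v=d_v\mathbf 1_F(v)$ and $V=\operatorname{vol}F$. Then $V\le\|\mu\|_*\le\sqrt3V$. The drift of $\mu$ is $-L\mathbf 1_F$, so $V$ is a martingale. Also,
$$\langle\mu,-L\mathbf 1_F\rangle_*=-D^{-1}\big(V-D^{-2}\mu^\top g\mathbf 1_F\big).$$
The entries of $D^{-2}g\mathbf 1_F$ are at most $\min\{1,2|F|/D\}$. This expression is therefore nonpositive, and it is at most $-V/(2D)$ when $|F|\le D/4$.

A flip at $v$ adds to $\mu$ a vector $\zeta$ with $\|\zeta\|_*\le\sqrt3d_v$, and
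$$\|\mu+\zeta\|_*\le\|\mu\|_*+\frac{\langle\mu,\zeta\rangle_*}{\|\mu\|_*}+\min\Big\{\frac{\|\zeta\|_*^2}{2\|\mu\|_*},\,2\|\zeta\|_*\Big\}.$$
Let $c_v$ be the flip rate at $v$, and let $\Sigma=\sum_vc_v\min\{d_v^2/V,d_v\}$. The drift of $\|\mu\|_*$ is then at most
$$4\Sigma-\frac1{4D}\mathbf 1\{|F|\le D/4\}.$$

We cancel $\Sigma$ with a concave function of the volume, a device used for voter models in [14]. Let $\varphi(V)=\int_0^V\ln^+(2D^2/a)\,da$. If $V\le D^2$, then $\varphi''\le-1/(2V)$ on $(0,2V)$. Together with concavity, this gives
$$\varphi(V+a)-\varphi(V)-a\varphi'(V)\le-\tfrac14\min\{a^2/V,|a|\}\qquad(a\ge-V).$$
Hence, as long as $V\le D^2$, the nonnegative function $\|\mu\|_*+16\varphi(V)$ has drift at most $-\frac1{4D}\mathbf 1\{0<|F|\le D/4\}$.

At $F=\{w\}$ this function is at most $CD\ln D$. So, before its volume exceeds $D^2$, the family spends expected time at most $CD^2\ln D=CT/D$ with $0<|F|\le D/4$. By the maximal inequality, the volume ever exceeds $D^2$ with probability at most $d_w/D^2\le1/D$. This proves (7). ∎

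### B. Proof of Lemma 2

Throughout, $T$ exceeds a sufficiently large absolute constant. The *cost* of an event is minus the logarithm of its probability. Let $Y_t$ be the rate-one random walk and $H_A$ its hitting time of a set $A$. The walk makes more than $3T$ jumps by time $T$ with probability at most $e^{-T}$.

We use Harris' inequality [15], [11, Ch. II]: for a monotone process on $\{0,1\}^{\mathcal V}$ that flips one node at a time and starts from a deterministic state, events that are increasing in the trajectory are positively correlated.

**Step 1: seeds and levels.** Let
$$U(u)=\{v:\mathbb P_u[H_v\le T]\ge T^{-7}\}.$$
The expected number of nodes visited by time $T$ is at most $T+1$, so $|U(u)|\le2T^8$. Call $u$ *confined* if the walk from $u$ leaves $U(u)$ by time $T$ with probability at most $1/T$, and *dispersive* otherwise.

There is a set $Z$ of *seeds* such that
$$|Z|\le5nT^{-3},\qquad \mathbb P_u[H_Z\le T]\ge T^{-4}/2\quad\text{for every dispersive }u. \tag{8}$$
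To see this, select each node independently with probability $T^{-3}$. For dispersive $u$, let $a_v$ be the probability that the first exit from $U(u)$ occurs by time $T$ and at $v$. Then $a_v<T^{-7}$ and $\sum_va_v>1/T$. By Chebyshev's inequality, the sum of $a_v$ over the selected nodes is below $T^{-4}/2$ with probability at most $4T^{-3}$. Add every $u$ for which this happens. The resulting set has expected size at most $5nT^{-3}$, which proves (8).

Define an auxiliary graph $\Gamma$ on $\mathcal V$ by joining $u$ and $v$ in each of these cases:

- they are neighbors in the original graph;
- $u$ is confined and $v\in U(u)$, or the same holds with $u$ and $v$ exchanged;
- both are dispersive and their distance is at most $3T$.

Unqualified distances refer to the original graph. Every edge of $\Gamma$ joins nodes at distance at most $3T$.

The *level* $\rho(v)$ is the $\Gamma$-distance from $o$ to $v$, and $B_k=\{v:\rho(v)\le k\}$. Levels of neighbors differ by at most one. We need two further properties.

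**(a)** *For all nodes $u$ and integers $i,j\ge1$,*
$$\mathbb P_u\Big[\max_{t\le iT}|\rho(Y_t)-\rho(u)|\ge4(i+j)\Big]\le2^{i+j}(2/T)^j .$$

Suppose that the walk makes at most $3T$ jumps by time $T$. Before it first visits a confined node, it stays within $\Gamma$-distance one of $u$. The first confined node $v$ is thus within $\Gamma$-distance two. Afterwards, the walk remains in $U(v)$ until time $T$, except on an event of probability at most $1/T$. So the walk reaches $\Gamma$-distance four by time $T$ with probability at most $2/T$.

Now split the trajectory into successive displacements of $\Gamma$-distance four. The event in (a) requires $i+j$ of them within time $iT$, and at least $j$ of these take time at most $T$. The strong Markov property and a union bound give (a).

**(b)** *There is an absolute integer $A\ge3$ such that, for all $k\ge0$ and $w\in B_{k+21}$,*
$$\mathbb P_w[H_Z\le43T\ \text{ or }\ Y_{43T}\in B_k]\ge T^{-A}.$$

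Let $u$ be confined. From a node of degree at least $4T^8$, the walk visits the complement of $U(u)$ within unit time with probability above $1/4$. Hence, for each $t\le T-1$, with probability at least $1-5/T\ge1/2$ the walk from $u$ is at a node of $U(u)$ of degree below $4T^8$. In particular, $d_u<4T^8$. Reversibility and the Cauchy–Schwarz inequality give, for $t\le T$,
$$\mathbb P_u[Y_t=u]=\sum_v\frac{d_u}{d_v}\mathbb P_u[Y_{t/2}=v]^2\ge\frac1{32T^{16}}\ge T^{-17}. \tag{9}$$

Moreover, $\mathbb P_u[H_v\le2T]\ge T^{-17}$ for every $\Gamma$-neighbor $v$ of $u$. This is immediate if $v\in U(u)$ or if $v$ is a neighbor of $u$. Otherwise $u\in U(v)$, and
$$(T+1)\,\mathbb P_u[H_v\le T+1]\ge\int_0^{T+1}\mathbb P_u[Y_t=v]\,dt=\frac{d_v}{d_u}\int_0^{T+1}\mathbb P_v[Y_t=u]\,dt\ge\frac{T^{-7}}{4eT^8}.$$

Follow a shortest $\Gamma$-path from $w$ to $B_k$, up to its first node that is dispersive or lies in $B_k$. The walk reaches this node by time $42T$ with probability at least $T^{-17\cdot21}$. If the node is dispersive, apply (8). Otherwise it is a confined node of $B_k$, and we apply (9) at most 43 times. This proves (b).

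**The rounds.** Put $J=21+4(45+A)$. By (a), from any starting node,
$$\mathbb P\big[\text{the level changes by at least }J-21\text{ within time }44T\big]\le T^{-A}/2. \tag{10}$$
Let $F_k=\{v:|\rho(v)-k|\le J\}$. Each node belongs to at most $2J+1$ of these sets.

Round $k$ will lead from $S\supseteq B_k$ to $S\supseteq B_{k+1}$ in a deterministic time of at most $45T$. We have $B_0=\{o\}$, and fewer than $n$ rounds are needed. By monotonicity and the Markov property, it suffices to bound the sum of their costs. Each round has a fast phase followed by a slow phase.

**Step 2: the fast phase converts the seeds in $F_k$.** Let $\ell=\lceil3TJ\rceil$ and $h_i=(\ell+i)^6$ for $i\ge0$. There are sets $R_i$, independent of $k$, such that
$$|R_i|\le3n/h_i,\qquad P(v,R_i)\ge1/h_i\quad\text{whenever }d_v\ge h_i^2 .$$
Indeed, select nodes independently with probability $2/h_i$, and add all neighbors of each $v$ that violates the second condition. By Chernoff's bound, each such $v$ adds in expectation at most $d_ve^{-\sqrt{d_v}/4}\le1/h_i$ nodes.

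Fix $k$ and let $E_0=(Z\cap F_k)\setminus B_k$. To obtain $E_{i+1}$, replace each $v\in E_i$ as follows, and then discard the nodes of $B_k$:

- if $d_v<h_i^2$, replace $v$ by one neighbor closer to $B_k$;
- otherwise, replace $v$ by its neighbors in $R_i$.

Every $v\in E_i$ lies within distance $\ell+i$ of $B_k$ and satisfies $P(v,B_k\cup E_{i+1})\ge h_i^{-2}$. Once $h_i^2>n$, only the first rule applies, so $E_I=\emptyset$ for some $I$.

Run the stages $i=I-1,\dots,0$, where stage $i$ lasts $t_i=(\ell+i)^{-2}$. During stage $i$, require that:

- no arrow starts from $E_{i+1}$ or from level $k$;
- exactly one arrow starts from each node of $E_i\setminus E_{i+1}$, and it is a copy arrow to $B_k\cup E_{i+1}$.

These requirements lead from $S\supseteq B_k\cup E_{i+1}$ to $S\supseteq B_k\cup E_i$. If level $k$ has $n_k$ nodes, their cost is at most
$$|E_i|\ln(h_i^2/t_i)+(1+s)t_i\big(|E_i|+|E_{i+1}|+n_k\big).$$
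The whole phase therefore takes less than unit time and costs at most $C\sum_i|E_i|\ln(\ell+i)+Cn_k/\ell$.

Each occurrence of a node in some $E_i$ lies on a chain generated by the first rule. The chain starts either in $E_0$ or at a node of $R_j\cap E_{j+1}$.

- A chain of the first kind has length at most $\ell$ and contributes at most $C\ell^2$ to the cost. A given seed starts such a chain in at most $J$ rounds.
- A chain of the second kind has length at most $\ell+j+1$ and contributes at most $C(\ell+j)^2$. Its starting node $v$ satisfies $k<\rho(v)\le k+\ell+j+1$, which holds in at most $\ell+j+1$ rounds.

The total cost of all fast phases is thus at most
$$C|Z|\ell^2+C\sum_{j\ge0}|R_j|(\ell+j)^3+Cn/\ell\le Cn/T. \tag{11}$$

**Step 3: the slow phase converts $B_{k+1}$.** This phase lasts $44T$, and we measure time from its start. Require that no arrow starts from $Z\cap F_k$. Summed over all rounds, this costs at most $CT|Z|\le Cn/T$.

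Call the nodes of $F_k\setminus Z$ *active*. Define an auxiliary process $\eta_t$ as follows:

- nodes of $Z\cap F_k$ and nodes below level $k-J$ are frozen in state $1$;
- nodes above level $k+J$ are frozen in state $0$;
- active nodes start from $\mathbf 1_{B_k}$ and follow their arrows as in $S_t$.

This process is independent of the arrows starting from seeds.

Let $\mathcal I$ be the event that all nodes of level $k-J$, if there are any, remain in state $1$ throughout. Let $\mathcal K$ be the event that $\eta_{44T}=1$ on $B_{k+1}$. On $\mathcal I$, induction over the arrows shows that $S_t\supseteq\{\eta_t=1\}$. So the round succeeds on $\mathcal I\cap\mathcal K$.

*Removing selection.* Let $\mathbb P'$ be the law of $\eta$, and $\mathbb Q$ its law when the extra arrows are deleted. In every state, the corresponding flip rates $p_v$ and $q_v$ satisfy $\sum_v(p_v-q_v)^2/p_v\le s^2|F_k|$, where the sum is over nonzero rates.

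The square of $d\mathbb Q/d\mathbb P'$ equals the likelihood ratio for the rates $q_v^2/p_v$, multiplied by $\exp\int\sum_v(p_v-q_v)^2/p_v\,dt$. Its $\mathbb P'$-expectation is therefore at most $e^{44Ts^2|F_k|}$. The Cauchy–Schwarz and Harris inequalities give
$$\mathbb P'[\mathcal I\cap\mathcal K]\ge\mathbb Q[\mathcal I]^2\,\mathbb Q[\mathcal K]^2\,e^{-44Ts^2|F_k|}. \tag{12}$$
Under $\mathbb Q$, the state of a node is found by following its ancestral line, a random walk stopped at frozen nodes.

*The event $\mathcal I$.* Let $u$ be an active node of level $k-J$. A neighbor of $u$ can be in state $0$ at a given time only if its line reaches level $k+1$. By (10), this has probability at most $T^{-A}$. Hence $u$ ever copies a $0$ with probability at most $44T^{1-A}\le1/T$. By Harris' inequality,
$$-\ln\mathbb Q[\mathcal I]\le2|F_k|/T. \tag{13}$$

*The event $\mathcal K$.* Let $w\in B_{k+21}$ be active. Suppose that the walk from $w$ satisfies the event in (b) and never exceeds level $k+J$. Then its line is stopped at a frozen $1$ or ends in $B_k$. By (b) and (10),
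$$\mathbb Q[\eta_{43T}(w)=1]\ge\theta:=T^{-A}/2 .$$

Call an arrow *outward* if it goes from level $k+21$ to level $k+22$. Trace the lines of all active nodes of $B_{k+1}$ from time $44T$ back to time $43T$, ignoring outward arrows. Let $\xi'\subseteq B_{k+21}$ be the set of active nodes at which they end. Let $N$ be the number of starting nodes whose line reaches level $k+21$.

Given these lines, the probability that no outward arrow starts on any of them is at least $e^{-TN}$. In that case they are the true lines, and $\mathcal K$ holds provided that $\eta_{43T}=1$ on $\xi'$. The state $\eta_{43T}$ is independent of later arrows. Harris' and Jensen's inequalities give
$$\mathbb Q[\mathcal K]\ge\mathbb E\big[e^{-TN}\theta^{|\xi'|}\big]\ge\exp\{-T\,\mathbb EN-\ln(1/\theta)\,\mathbb E|\xi'|\}.$$

Ignoring outward arrows does not affect a line before it reaches level $k+21$. So (a), with $i=1$ and $j=4$, gives $\mathbb EN\le|F_k|T^{-3}$. A line that is never stopped and never reaches that level is a line of the unrestricted coalescing system. Hence $\mathbb E|\xi'|\le\mathbb EN+\mathbb E|\xi_T\cap F_k|$, and
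$$-\ln\mathbb Q[\mathcal K]\le C|F_k|/T+C\,\mathbb E|\xi_T\cap F_k|\ln T. \tag{14}$$

Insert (13) and (14) into (12), sum the costs over $k$, and add (11) and the cost of holding the seeds. Since every node lies in at most $2J+1$ sets $F_k$, the total is at most $C(s^2Tn+n/T+\mathbb E|\xi_T|\ln T)$. ∎

### C. Proof of Lemma 3

Here $C$ and the constants in $O(\cdot)$ depend only on the game. We take $k$ large, and then $d_0$ large in terms of $k$. The hypotheses give $n\ge d_0d^2$. By construction,
$$n/8\le k\ell W\le n,\qquad dn/2\le\operatorname{vol}\mathcal V\le dn .$$
At most $4n/k$ nodes are not inner. The nodes outside the cliques have degree at most $k+1$ and total volume at most $2n$.

Write $\mathcal L=\mathcal L_0+\mathcal L_1$, where $\mathcal L_0$ uses the copying rates $1$ and $\mathcal L_1$ uses the rates $f_{ij}-1\in[0,s]$. Let $c_v$ be the fraction of neighbors of $v$ whose action differs from $y_v$, and put
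$$\Sigma=\sum_vc_vd_v^2,\qquad Q=\sum_{v\text{ in a clique}}c_vd_v^2 .$$
Then
$$\Sigma\le Q+3kn,\qquad\sum_vc_vd_v\le Q/(d-1)+2n. \tag{15}$$

**Step 1: linear observables.** For each module $w$, let $\psi_w$ equal $1$ on its inner nodes, equal $0$ on its leaves and outside the module, and be harmonic at its other nodes. The resistance between the inner nodes and the leaves is
$$R=\frac1{d-1}+\ell+1-\frac1\ell\in[\ell,2\ell].$$
By symmetry, $L\psi_w$ equals $1/((d-1)R)$ at each inner node of $w$, equals $-1/(\ell R)$ at each leaf of $w$, and vanishes elsewhere. Also $0\le\psi_w\le1$, and $\psi_w\ge3/4$ on the clique.

Define $M_w=\sum_vd_v\psi_w(v)\delta^{(y_v)}$. Let $p_w$ and $z_w$ be the distributions of actions among the inner nodes and the leaves of module $w$. Then
$$\|M_w\|\le2d^2,\qquad\mathcal L_0M_w=-\sum_v(L\psi_w)(v)\,\delta^{(y_v)}=(z_w-p_w)/R. \tag{16}$$

Let $p$ be the average of the $p_w$; the average of the $z_w$ is $z$. Let $q$ be the distribution of actions when nodes are weighted by degree. Let $b$ be the distribution when they are weighted by $d_v(1-\sum_w\psi_w(v))$, and let $B$ be the sum of these last weights.

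The leaves contribute $(k+1)\ell W$ to $B$, and all other nodes together contribute at most $6\ell W$. Hence $k\ell W\le B\le2k\ell W$, and
$$\|q-x\|+\|p-x\|+\|b-z\|\le C/k. \tag{17}$$
Since $Bb=(\operatorname{vol}\mathcal V)\,q-\sum_wM_w$, we also have
$$\mathcal L_0q=0,\qquad\mathcal L_0b=\frac W{RB}(p-z). \tag{18}$$

**Step 2: the function $\Psi$.** Put $C_0=1+\max_{i,j,x}|r_i(x)-r_j(x)|$, $K_0=2C_0^2+2$, and $\Lambda=s\phi nRB/W$. Since $sd^2\le1$, we have $\Lambda\le4s\phi nk\ell^2\le4\phi n/k$. Define
$$\Psi=\phi\,(\operatorname{vol}\mathcal V)\,\Phi(q)+K_0\phi^2\sum_w\|M_w\|^2-\Lambda\|b-q\|^2 .$$
Estimate (5) follows from (16), (17), the bound on $\Lambda$, and $\phi d^2\le k^{-2}$.

Suppose that $v$ switches from $i$ to $j$. Then $q$ changes by $(\delta^{(j)}-\delta^{(i)})d_v/\operatorname{vol}\mathcal V$. At most one $M_w$ changes, by $O(d_v)$, and $b-q$ changes by $O(d_v/n)$. The increment of $\Psi$ is therefore
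$$\Delta=\phi d_v\big(r_j(x)-r_i(x)+O(1/k)\big). \tag{19}$$
For large $k$, we have $|\Delta|\le C_0\phi d_v\le1$. The switching rate at $v$ is at most $2c_v$, and $e^{-\Delta}-1\le-\Delta+\Delta^2$. Hence
$$e^\Psi\mathcal Le^{-\Psi}\le-\mathcal L_0\Psi-\mathcal L_1\Psi+2C_0^2\phi^2\Sigma. \tag{20}$$

**Step 3: the neutral drift.** Since $r$ is Lipschitz and $\mathcal L_0q=0$, the first term of $\Psi$ has $\mathcal L_0$-drift at least $-C\phi\Sigma/n$.

For the second term, (16) and $d^2W/R\le2kn$ give
$$\mathcal L_0\sum_w\|M_w\|^2=\frac2R\sum_wM_w^\top(z_w-p_w)+2\sum_{w,v}c_vd_v^2\psi_w(v)^2\ge Q-Ckn .$$

For the third term, (17) and (18) give
$$\begin{aligned}
\mathcal L_0\big(-\Lambda\|b-q\|^2\big)&\ge2s\phi n\,(q-b)^\top(p-z)-C\Lambda\Sigma/n^2\\
&\ge s\phi n\big(2\|x-z\|^2-C/k\big)-C\phi\Sigma/n .
\end{aligned}$$

Since $\phi n\ge d_0/k^2$, the two errors $C\phi\Sigma/n$ add up to at most $\phi^2\Sigma$ for large $d_0$. Also $\phi^2kn=s\phi n/k$. We obtain
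$$\mathcal L_0\Psi\ge K_0\phi^2Q-\phi^2\Sigma+s\phi n\big(2\|x-z\|^2-C/k\big). \tag{21}$$

**Step 4: the selective drift.** Group the two directions of each edge. By (3) and (19),
$$\mathcal L_1\Psi\ge\kappa s\phi\sum_{\text{edges }uv}\big(r_{y_u}(x)-r_{y_v}(x)\big)^2-\frac{Cs\phi}k\sum_vc_vd_v .$$
By the spectral gap of the core, the first sum is at least
$$\frac k2\,\ell W\operatorname{Var}_z(r(x))\ge\frac n{16}\operatorname{Var}_z(r(x)).$$
By (15), the subtracted term is at most $\phi^2Q+Cs\phi n/k$ for large $d_0$. Hence
$$\mathcal L_1\Psi\ge s\phi n\Big(\frac\kappa{16}\operatorname{Var}_z(r(x))-\frac Ck\Big)-\phi^2Q. \tag{22}$$

Finally, insert (21) and (22) into (20) and use $\Sigma\le Q+3kn$. The coefficient of $\phi^2Q$ is $2C_0^2+2-K_0=0$, and the remaining multiple of $\phi^2kn$ is $O(s\phi n/k)$. This proves (6). ∎
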